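\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lm}{lm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\minimize}{minimize}

\title{Nonmonotone gradient methods beyond Lipschitz gradients:\\
a sharp memory threshold for semialgebraic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
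We study the gradient method with a nonmonotone backtracking line search on continuously differentiable semialgebraic functions. With an averaged merit function, bounded iterates converge. We show that this fails for the max-type merit. There is a coercive example on $\R^5$ for which, with memory two and a constant trial stepsize, the iterates accumulate at every point of a circle. Safeguarded spectral stepsizes started at the lower safeguard fail in the same way. For gradients that are locally H\"older continuous with exponent $\nu\in(0,1)$, and trial stepsizes chosen freely in a nondegenerate interval, we determine exactly the largest memory for which bounded iterates always converge. It is at least one and grows like $3\log 2/(1-\nu)$ as $\nu\to1$.

\medskip\noindent\textbf{Keywords}\quad Nonconvex optimization $\cdot$ Nonmonotone line search $\cdot$ Spectral stepsize $\cdot$ Semialgebraic functions $\cdot$ H\"older continuity.

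\medskip\noindent\textbf{AMS MSC}\quad 65K05 $\cdot$ 90C26 $\cdot$ 14P10.
\end{abstract}

\section{Introduction}

Our subject is the unconstrained problem
\begin{equation}\label{eq:P}\tag{P}
\minimize_{x\in\XX}\ f(x),
\end{equation}
where $\XX$ is a Euclidean space and $f\colon\XX\to\R$ is continuously differentiable and semialgebraic. We assume neither convexity of $f$ nor local Lipschitz continuity of $\nabla f$. Problem \eqref{eq:P} is an instance, with $g\equiv0$, of the composite problems $\min f+g$ treated by De Marchi \cite{DM}. The proximal gradient method then reduces to the gradient method.

A nonmonotone line search compares the value at a trial point with a merit built from past values, usually their maximum or their average. De Marchi showed that averaging retains the subsequential guarantees of the monotone method, and suggested that the max flavor might be too weak in some sense. We investigate how far the guarantees of the averaged flavor can be extended to the max flavor.

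\subsection{Related Work}

Grippo, Lampariello and Lucidi \cite{GLL} and Zhang and Hager \cite{ZH} introduced, respectively, merits of the form
\begin{equation}\label{eq:merits}
\Phi_k=\max_{0\le j\le\min\{M,k\}}f(x^{k-j})
\qquad\text{and}\qquad
\Phi_k=(1-p)\Phi_{k-1}+pf(x^k),
\end{equation}
with memory $M\ge0$ and weight $p\in(0,1]$. The first is the usual safeguard \cite{Ray,BMR} for the spectral stepsize of Barzilai and Borwein \cite{BB}.

For composite problems, Kanzow and Mehlitz \cite{KM} needed stronger assumptions for the max merit than for the monotone method. This gap motivated \cite{DM}. Later work has brought the two flavors together. Convergence of the whole sequence under the Kurdyka--\L ojasiewicz property was proved for the averaged merit in \cite{QZH,KL} and for the max merit in \cite{QP,QGLL,JW}. In the most recent of these, Jia and Wang \cite{JW} obtain for the max merit, with any memory, the guarantees known for averaging. They observe that the available results do not support the view that it needs stronger assumptions.

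These results on the whole sequence bound a subgradient by a multiple of the last step, which is where local Lipschitz continuity of $\nabla f$ enters. The monotone gradient method needs no such bound. The argument of Absil, Mahony and Andrews \cite{AMA} uses only the \L ojasiewicz inequality, and it adapts easily to the averaged merit (Proposition~\ref{prop:average}). For the same reason, classical examples of spiraling descent, such as the one in \cite{AMA}, cannot be semialgebraic. We know of no earlier semialgebraic example in which the max merit destroys convergence.

\subsection{Contribution}

Does the max flavor converge whenever the averaged one does? If not, how much memory is safe? The answer is given by an explicit integer $M_\nu\ge1$, defined in \eqref{eq:critical}, which depends on the H\"older exponent $\nu\in(0,1)$ of $\nabla f$.
\begin{itemize}
\item Let $M>M_\nu$ and let the trial stepsizes range over a nondegenerate interval. We construct a coercive semialgebraic function on $\R^5$, with locally $\nu$-H\"older gradient, on which suitable trial stepsizes make the iterates accumulate on a whole circle (Theorem~\ref{thm:example}). This happens for an open set of starting points. With at most one more unit of memory, it also happens for a constant trial stepsize, and for the plain and spectral rules of \cite[\S5]{DM} started at $\gamma_{\min}$. Hence the convergence theorem of \cite{JW}, which allows any memory, does not extend to any H\"older exponent below one.
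\item If $M\le M_\nu$, every bounded sequence of iterates for \eqref{eq:P} converges (Theorem~\ref{thm:convergence}). The threshold is therefore exact for freely chosen trial stepsizes. Memory one is safe for all continuously differentiable semialgebraic functions, whereas memory two is not, even with a constant trial stepsize.
\end{itemize}

Several ideas are borrowed. The backward induction over the memory window goes back to \cite{GLL}, with quantitative versions in \cite{QGLL,JW}. Lipschitz vector fields adapted to singular sets come from Mostowski's stratifications \cite{Mos}, and Lai and Song \cite{LS} used such stratifications to bound the diameter of subgradient sequences. We obtain our fields from a selection theorem \cite{FS} instead, and count exceptional scales in the spirit of \cite{CN}. The counterexample turns small loops into a net rotation, an effect known in mechanics as a geometric phase \cite{Mon}.

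\subsection*{Outline}

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:methods} states the algorithm and the critical memory. Convergence up to that memory is proved in Section~\ref{sec:convergence}, and the counterexample beyond it is built in Section~\ref{sec:example}. Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $n=\dim\XX$. Balls are closed. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of the running index or small parameter, and $a\asymp b$ if also $b\lesssim a$. The \emph{logarithmic measure} of $E\subset(0,\infty)$ is $\lm E=\int_E d\rho/\rho$. The \emph{$r$-variation} $\Var_r(x)$ of a finite sequence $x_0,\dots,x_m$ is the maximum of $(\sum_i\|x_{k_{i+1}}-x_{k_i}\|^r)^{1/r}$ over all increasing families of indices.

\begin{fact}[Young \cite{You}]\label{fact:young}
For $r\in(1,2)$ there is $C_r$ such that all finite sequences in $\XX$ satisfy
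\[
\Big|\sum_{k=0}^{m-1}\ip{y_k-y_0}{x_{k+1}-x_k}\Big|\le C_r\Var_2(y)\Var_r(x).
\]
\end{fact}

\begin{fact}[Fefferman and Shvartsman \cite{FS}]\label{fact:selection}
Let a mapping assign a nonempty compact convex subset of $\XX$ to each point of a metric space. If its restriction to every set of at most $2^n$ points has an $L$-Lipschitz selection, then the mapping has a $C_nL$-Lipschitz selection, where $C_n$ depends only on $n$.
\end{fact}

\subsection{Semialgebraic Functions}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. A mapping is semialgebraic if its graph is. We use the following standard facts \cite{BCR,vdD}.
\begin{itemize}
\item Sets defined by first-order formulas in semialgebraic data are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection.
\item In a semialgebraic family, subsets of $\R$ have a uniformly bounded number of components. Real functions of one variable are $C^1$ and monotone between a uniformly bounded number of breakpoints.
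\item A positive semialgebraic function of $\varepsilon>0$ exceeds some power of $\varepsilon$ near zero. A continuous semialgebraic mapping is H\"older continuous on each ball.
\end{itemize}
Moreover, if $f$ is $C^1$ and semialgebraic and $\BB$ is a ball, there is $\vartheta\in(0,1)$ such that the \L ojasiewicz inequality \cite{Kur}
\begin{equation}\label{eq:loj}
\|\nabla f(x)\|\gtrsim f(x)^\vartheta
\end{equation}
holds for all $x\in\BB$ with $f(x)>0$ sufficiently small. The next lemma is proved in the Additional Material.

\begin{lemma}\label{lem:log}
Let $\phi_a\colon(0,\infty)\to\R^m$ be a semialgebraic family of functions with parameter $a$. There is $L_0\ge1$ such that, for every $a$,
\begin{enumerate}
\item[(i)] $\rho\|\phi_a'(\rho)\|\le L_0\|\phi_a(\rho)\|$ outside a set of logarithmic measure at most $L_0$;
\item[(ii)] $\int_0^\infty\|\phi_a'(\rho)\|\,d\rho\le L_0\sup\|\phi_a\|$.
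\end{enumerate}
\end{lemma}

\section{Methods}\label{sec:methods}

The scheme below is \cite[Alg.~3.1]{DM} with $g\equiv0$, fixed line search parameters and either merit. We drop the termination test, since we study infinite sequences.

\begin{algorithm}[Nonmonotone gradient method for \eqref{eq:P}]\label{alg}
Given $x^0\in\XX$, $\alpha,\beta\in(0,1)$ and $0<\gamma_{\min}\le\gamma_{\max}<\infty$, set $\Phi_0=f(x^0)$. For $k=1,2,\dots$:
\begin{enumerate}
\item Choose a \emph{trial stepsize} $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$.
\item Set $x^k=x^{k-1}-\gamma_k\nabla f(x^{k-1})$.
\item If $f(x^k)>\Phi_{k-1}-\frac{1-\alpha}{2\gamma_k}\|x^k-x^{k-1}\|^2$, replace $\gamma_k$ by $\beta\gamma_k$ and return to Step~2.
\item Compute $\Phi_k$ by \eqref{eq:merits}.
\end{enumerate}
\end{algorithm}

With $\sigma=(1-\alpha)/2<1/2$, a step is accepted exactly when
\begin{equation}\label{eq:accept}
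f(x^k)\le\Phi_{k-1}-\sigma\gamma_k\|\nabla f(x^{k-1})\|^2 .
\end{equation}
For both merits, $\Phi_k$ is nonincreasing and $\Phi_k\ge f(x^k)$, so the backtracking terminates. If the gradient vanishes at an iterate, the sequence is constant from there on. We disregard this case.

\subsection{Critical Memory}

For $\nu\in(0,1)$ let $q=(1+\nu)/2$. Let $A$, $B$ and $B^+$ be the largest integers such that
\[
2q^{A}\ge1,\qquad (1+\nu)\nu^{B}\ge1,\qquad 2\nu^{B^+}\ge1 .
\]
We define
\begin{equation}\label{eq:critical}
M_\nu=A+B=\left\lfloor\frac{\log2}{\log\frac{2}{1+\nu}}\right\rfloor+\left\lfloor\frac{\log(1+\nu)}{\log\frac1\nu}\right\rfloor,
\qquad M_\nu^+=A+B^+ .
\end{equation}
Note that $A\ge1$ and $B\ge0$. Since $2\nu<1+\nu<2$, we have $M_\nu\le M_\nu^+\le M_\nu+1$. Also, $M_\nu\sim3\log2/(1-\nu)$ as $\nu\to1$. The first thresholds are
\[
\begin{array}{c|cccc}
M&2&3&4&5\\\hline
M\le M_\nu\text{ if and only if }\nu\ge{}&\sqrt2-1&2^{2/3}-1&(\sqrt5-1)/2&2^{3/4}-1
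\end{array}
\]
For $M=2$, and for the memory $M=5$ used in the experiments of \cite{DM}, the conditions $M>M_\nu$ and $M>M_\nu^+$ are equivalent.

\section{Convergence Analysis}\label{sec:convergence}

Two assumptions are in force in this section.
\begin{enumerate}
\item[(\textsc{a}1)] $f\colon\XX\to\R$ is continuously differentiable and semialgebraic.
\item[(\textsc{a}2)] The sequence $\{x^k\}$ generated by Algorithm~\ref{alg} is bounded.
\end{enumerate}
Let $\BB$ be a ball containing all iterates and trial points. After adding a constant to $f$, we may assume that $\Phi_k\to0$. By \eqref{eq:accept}, neither merit is eventually constant, so $\Phi_k>0$ for all $k$. We write $s_k=\|x^k-x^{k-1}\|$ and $e_k=\Phi_{k-1}-f(x^k)$. Then
\begin{equation}\label{eq:gap}
e_k\ge\sigma s_k\|\nabla f(x^{k-1})\|\gtrsim s_k^2 .
\end{equation}

The averaged merit serves as our benchmark. The following routine adaptation of \cite{AMA} is proved in the Additional Material.

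\begin{proposition}\label{prop:average}
Under (\textsc{a}1) and (\textsc{a}2), the averaged merit with any $p\in(0,1]$ gives $\sum_ks_k<\infty$. In particular, $\{x^k\}$ converges.
\end{proposition}

For the max merit we control instead the quantities
\[
a_k=\Phi_k-f(x^k)+\|x^{k+1}-x^k\|^2 .
\]
The next lemma is the only place where the bound on the memory is used.

\begin{lemma}[Summable gaps]\label{lem:gaps}
Suppose that (\textsc{a}1) and (\textsc{a}2) hold, that $\nabla f$ is $\nu$-H\"older on $\BB$ with $\nu\in(0,1)$, and that the max merit is used with $M\le M_\nu$. Then there are $r\in(1,2)$ and $\delta_0>0$ such that
$\sum_{j\ge k}a_j^{r/2}\lesssim\Phi_{k-M-2}^{\delta_0}$
for all large $k$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:forward}
\|\nabla f(x^{k-1})\|\lesssim s_k^\nu,\qquad s_{k+1}\lesssim s_k^\nu,\qquad |f(x^k)-f(x^{k-1})|\lesssim s_k^{1+\nu}.
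\end{equation}
Without backtracking, the first bound follows from $\gamma_k\ge\gamma_{\min}$. Otherwise $\gamma_k/\beta$ was rejected. As $\Phi_{k-1}\ge f(x^{k-1})$, H\"older continuity then gives $(1-\sigma)(s_k/\beta)\|\nabla f(x^{k-1})\|\lesssim(s_k/\beta)^{1+\nu}$. The other two bounds follow from the first and H\"older continuity.

Call $\ell\ge1$ a \emph{peak index} if $f(x^\ell)=\Phi_{\ell+M}$, so that $e_\ell=\Phi_{\ell-1}-\Phi_{\ell+M}$. Among any $M+1$ consecutive positive indices, one with the largest value of $f$ is a peak index. Enlarge $\vartheta$ in \eqref{eq:loj} so that $\vartheta\ge1/(1+\nu)$. For a large peak index $\ell$, put $h=\Phi_{\ell-1}$ and $D_\ell=e_\ell h^{-\vartheta}\le h^{1-\vartheta}$. We claim that
\begin{equation}\label{eq:peak}
s_\ell\lesssim D_\ell,\qquad D_\ell\gtrsim h^{\vartheta/\nu},\qquad e_\ell\lesssim D_\ell^{1+\nu}.
\end{equation}
The third bound follows from the second. If $e_\ell\ge h/2$, then $D_\ell\asymp h^{1-\vartheta}$ and $s_\ell\lesssim h^{1/2}$, and the first two bounds follow from the choice of $\vartheta$. Otherwise $f(x^\ell)>h/2$. Then either $f(x^{\ell-1})\ge h/4$ or, by \eqref{eq:forward}, $s_\ell^{1+\nu}\gtrsim h$. In both cases $\|\nabla f(x^{\ell-1})\|\gtrsim h^\vartheta$, by \eqref{eq:loj} or by $\gamma_\ell\le\gamma_{\max}$. Now \eqref{eq:gap} and \eqref{eq:forward} give $D_\ell\gtrsim s_\ell\gtrsim h^{\vartheta/\nu}$.

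Let $\ell'<\ell$ be consecutive large peak indices and $D=D_{\ell'}+D_\ell$. For $\ell'\le k<\ell$ we have $k\le\ell'+M$, hence $\Phi_{k-1}-\Phi_k\le e_{\ell'}$ and
\[
|e_{k+1}-e_k|\lesssim D^{1+\nu}+s_{k+1}^{1+\nu}.
\]
Going forward from $\ell'$, \eqref{eq:forward} gives $s_{\ell'+j}\lesssim D^{\nu^j}$, and therefore $e_{\ell'+j}\lesssim D^{(1+\nu)\nu^j}$. Going backward from $\ell$, we get $e_{\ell-1}\lesssim D^{2q}$, then $s_{\ell-1}\lesssim D^q$ by \eqref{eq:gap}, and inductively $e_{\ell-i}\lesssim D^{2q^i}$ for $i\ge1$.

If $k=\ell'+j=\ell-i$ with $i,j\ge1$, then $i+j\le M+1\le A+B+1$. Thus $i\le A$ or $j\le B$, and in either case $e_k\lesssim D$. The same bound holds at $\ell'$ and $\ell$ by \eqref{eq:peak}.

Choose $r\in(1,2)$ so close to $2$ that $\delta_0=1-\vartheta-(1-r/2)\vartheta/\nu$ is positive. By \eqref{eq:peak} and concavity,
\[
D_\ell^{r/2}\lesssim e_\ell\,\Phi_{\ell-1}^{\delta_0-1}\lesssim\Phi_{\ell-1}^{\delta_0}-\Phi_{\ell+M}^{\delta_0}.
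\]
Since $a_j\lesssim e_j+e_{j+1}$, summing over the peak indices $\ell\ge k-M-1$ proves the lemma.
\end{proof}

\subsection{Lipschitz Vector Fields}

Lemma~\ref{lem:gaps} makes the steps slightly better than square summable, which does not bound the length of the sequence. We bound its diameter by testing the steps against two vector fields. The first is almost radial and almost tangent to a level set. The second is small and crosses a level set upward.

\begin{lemma}\label{lem:fields}
Under (\textsc{a}1), there are $\Lambda\ge1$ and $\delta>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $\bar x\in\XX$, $c\in\R$ and $\varepsilon\in(0,1)$. For every $\rho>0$ outside a set of logarithmic measure at most $\Lambda/\varepsilon$, there is a $\Lambda$-Lipschitz field $\xi$ on the ball with center $\bar x$ and radius $\rho$ such that
\[
\|\xi(x)-(x-\bar x)\|\le\varepsilon\rho,\qquad |\ip{\xi(x)}{\nabla f(x)}|\le\Lambda|f(x)-c| .
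\]
\item[(ii)] For every sufficiently small $h>0$, there is a $\Lambda$-Lipschitz field $\zeta$ on $\BB$ such that
\[
\|\zeta(x)\|\le h^\delta,\qquad \ip{\zeta(x)}{\nabla f(x)}\ge h-\Lambda|f(x)-h| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Introduce one more parameter $L>0$. Call a tuple of $2^n$ points $x_i$ of the ball \emph{obstructed} if no vectors $v_i$ satisfy, for all $i$ and $j$,
\begin{equation}\label{eq:obstructed}
\|v_i-v_j\|\le L\|x_i-x_j\|,\quad \|v_i-(x_i-\bar x)\|\le\varepsilon\rho,\quad |\ip{v_i}{\nabla f(x_i)}|\le L|f(x_i)-c| .
\end{equation}
This is a semialgebraic condition. Hence we can select points $x_i$ of the ball, semialgebraically in $(\bar x,c,\varepsilon,L,\rho)$, that form an obstructed tuple whenever one exists.

Apply Lemma~\ref{lem:log}, in the variable $\rho$, to the families $x_i-x_j$, $f(x_i)-c$ and $(x_i-\bar x)/\rho$. The resulting constant $L_0$ is independent of all parameters, including $L$, so we may now set $L=L_0$. Put $v_i=\rho\,x_i'(\rho)$. By Lemma~\ref{lem:log}(i), the first and third conditions in \eqref{eq:obstructed} hold outside a set of uniformly bounded logarithmic measure. The second condition reads $\rho\|((x_i-\bar x)/\rho)'\|\le\varepsilon$. By Lemma~\ref{lem:log}(ii), it fails on a set of logarithmic measure at most $L_0/\varepsilon$ for each $i$.

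For all remaining $\rho$ the selected tuple is not obstructed, so no tuple is. The last two conditions in \eqref{eq:obstructed} define a compact convex set at each point, and Fact~\ref{fact:selection} provides $\xi$.

(ii) Repeat the argument for tuples in $\BB$, with variable $h$, parameters $(\varepsilon,L)$ and conditions
\[
\|v_i-v_j\|\le L\|x_i-x_j\|,\quad \|v_i\|\le\varepsilon,\quad \ip{v_i}{\nabla f(x_i)}\ge h-L|f(x_i)-h| .
\]
Use the families $x_i-x_j$, $f(x_i)-h$ and $x_i$, and take $v_i=h\,x_i'(h)$. Then $\ip{v_i}{\nabla f(x_i)}-h=h\,(f(x_i)-h)'$. So, for a fixed $L$ and every $\varepsilon$, the set of those $h$ that admit an obstructed tuple has finite logarithmic measure. Being semialgebraic, this set is bounded below by a positive semialgebraic function of $\varepsilon$. That function exceeds $\varepsilon^{1/\delta}$ for some $\delta>0$ and all small $\varepsilon$. Take $\varepsilon=h^\delta$ and apply Fact~\ref{fact:selection}.
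\end{proof}

For an interval $I$ of indices, let $\diam I$ denote the diameter of $\{x^k: k\in I\}$.

\begin{lemma}[Diameter bound]\label{lem:diameter}
Suppose that (\textsc{a}1) and (\textsc{a}2) hold, and let $r\in(1,2)$. There is a constant $C$ such that, for every sufficiently small $h>0$ and every finite interval $I$ on which $h\le\Phi_k\le h+h/(2\Lambda)$,
\[
(\diam I)^r\le C\Big(\sum_{k\in I}a_k^{r/2}+h^{\delta r}\Big).
\]
\end{lemma}

\begin{proof}
For $J=\{i,\dots,j\}\subseteq I$ with $i<j$, set
\[
w(J)=\sum_{k=i}^{j-1}a_k^{r/2}+\big(h^{\delta-1}(\Phi_i-\Phi_j)\big)^r,
\qquad K(J)=\frac{\diam J}{w(J)^{1/r}} .
\]
It suffices to bound $K$ by a constant. Fix a small $\varepsilon>0$, depending only on $r$ and $\Lambda$, as specified below. For $m\in I$, let $E_m$ be the exceptional set of Lemma~\ref{lem:fields}(i) for $\bar x=x^m$ and $c=\Phi_m$. Put $K_0=\max\{2\Lambda/\varepsilon,\,4(2\Lambda\gamma_{\max}+1)^{1/2}\}$.

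\smallskip
\emph{Claim. Suppose that $K=K(J)>K_0$ and that $K(J')\le K$ for all subintervals $J'$ of $J$. Then, with $R=\diam J$, we have $[R,2R]\subseteq E_m$ for every $m\in J$.}

\smallskip
Suppose instead that $\rho\in[R,2R]\setminus E_m$ for some $m\in J$. Let $\xi$ and $\zeta$ be the fields of Lemma~\ref{lem:fields}, and let $\eta=\Phi_i-\Phi_j\le h/(2\Lambda)$. For $k\in J$ we have $|f(x^k)-\Phi_m|\le a_k+\eta$ and $|f(x^k)-h|\le a_k+h/(2\Lambda)$. Hence both fields $\psi_\pm=\pm\xi+(2\Lambda\eta/h)\zeta$ satisfy
\[
\ip{\psi_\pm(x^k)}{\nabla f(x^k)}\ge-\Lambda(a_k+\eta)+\frac{2\Lambda\eta}{h}\Big(\frac h2-\Lambda a_k\Big)\ge-2\Lambda a_k .
\]
It follows that
\begin{equation}\label{eq:test}
\ip{\psi_\pm(x^k)}{x^{k+1}-x^k}\le2\Lambda\gamma_{\max}a_k .
\end{equation}

Since $w$ is superadditive over adjacent subintervals, maximality of $K$ shows that the iterates indexed by $J$ have $r$-variation at most $Kw(J)^{1/r}=R$. The remainders $y_k=\pm(x^k-x^m)-\psi_\pm(x^k)$ are values of a $3\Lambda$-Lipschitz function of $x^k$. They satisfy
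\[
\|y_k\|\le2\varepsilon R+2\Lambda\eta h^{\delta-1}\le2\varepsilon R+2\Lambda R/K\le3\varepsilon R .
\]
Thus $\Var_2(y)^2\le(6\varepsilon R)^{2-r}(3\Lambda R)^r$. By Fact~\ref{fact:young}, we can fix $\varepsilon$ so that, on every subinterval of $J$,
\begin{equation}\label{eq:remainder}
\Big|\sum_k\ip{y_k}{x^{k+1}-x^k}\Big|\le\big(3\varepsilon+C_r(6\varepsilon)^{1-r/2}(3\Lambda)^{r/2}\big)R^2\le R^2/16 .
\end{equation}

Choose $m'\in J$ with $\|x^{m'}-x^m\|\ge R/2$. Take the sign $+$ if $m'>m$ and $-$ otherwise, and sum over the steps between $m$ and $m'$. Expanding the square and using \eqref{eq:test} and \eqref{eq:remainder}, we get
\[
\frac{R^2}8\le\frac12\|x^{m'}-x^m\|^2
\le\sum_k\Big(\pm\ip{x^k-x^m}{x^{k+1}-x^k}+a_k\Big)
\le\frac{R^2}{16}+(2\Lambda\gamma_{\max}+1)\sum_ka_k .
\]
Since $\sum_ka_k\le w(J)^{2/r}=R^2/K^2$, this contradicts $K>K_0$. The claim is proved.

\smallskip
Now let $b(J)=\max_{m\in J}\lm\big(E_m\cap(0,2\diam J]\big)$. This number lies in $[0,\Lambda/\varepsilon]$ and does not increase when passing to subintervals. Given $J_0$ with $K(J_0)>K_0$, choose $J\subseteq J_0$ maximizing $K$, and let $R=\diam J$. The steps in $J$ have length at most $R/K(J)\le R/4$, so some $J_1\subseteq J$ has diameter in $[R/4,R/2]$. Then $K(J_1)\ge K(J_0)/4$, and the claim gives $b(J_1)\le b(J_0)-\log2$. This can be repeated at most $\Lambda/(\varepsilon\log2)$ times. Hence $K(I)\le K_0\,4^{\Lambda/(\varepsilon\log2)}$.
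\end{proof}

\begin{theorem}\label{thm:convergence}
Suppose that (\textsc{a}1) and (\textsc{a}2) hold and that Algorithm~\ref{alg} uses the max merit. Then $\{x^k\}$ converges to a stationary point of $f$ under either of the following conditions:
\begin{enumerate}
\item[(i)] $\nabla f$ is locally $\nu$-H\"older for some $\nu\in(0,1)$, and $M\le M_\nu$;
\item[(ii)] $M\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (ii), the semialgebraic mapping $\nabla f$ is H\"older on $\BB$ with some exponent $\nu\in(0,1)$, and $M_\nu\ge1$. So Lemma~\ref{lem:gaps} applies in both cases.

Let $c=2\Lambda/(2\Lambda+1)$ and take $k_0$ large. Let $k_{i+1}$ be the first index with $\Phi_k<c\,\Phi_{k_i}$. Then $\Phi_{k_i}\lesssim c^i$. Since $k_i-M-2\ge k_{i-M-2}$ for $i\ge M+2$, Lemma~\ref{lem:gaps} gives $\sum_{k\ge k_i}a_k^{r/2}\lesssim c^{\delta_0i}$. By Lemma~\ref{lem:diameter} with $h=c\,\Phi_{k_i}$, the diameter of $\{k_i,\dots,k_{i+1}-1\}$ decays geometrically in $i$. So does the step leaving this interval, because $s_{k+1}^2\le a_k$. Hence $\{x^k\}$ is a Cauchy sequence. Its limit is stationary by \eqref{eq:forward}.
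\end{proof}

\section{Spectral Stepsize and Counterexample}\label{sec:example}

Two rules for the trial stepsize are tested in \cite[\S5]{DM}. At iteration $k+1$, the \emph{plain} rule takes the last accepted stepsize $\gamma_k$, and the \emph{spectral} rule takes
\begin{equation}\label{eq:BB}
\frac{\|x^k-x^{k-1}\|^2}{\ip{x^k-x^{k-1}}{\nabla f(x^k)-\nabla f(x^{k-1})}}
=\frac{\gamma_k}{1-\pi_k},
\qquad
\pi_k=\frac{\ip{\nabla f(x^k)}{\nabla f(x^{k-1})}}{\|\nabla f(x^{k-1})\|^2}.
\end{equation}
Both values are projected onto $[\gamma_{\min},\gamma_{\max}]$.

\begin{theorem}\label{thm:example}
Let $\nu,\alpha,\beta\in(0,1)$ and $0<\gamma_{\min}\le\gamma_{\max}<\infty$. Suppose that
\[
\text{\rm(I)}\quad M>M_\nu^+,\qquad\text{or}\qquad\text{\rm(II)}\quad M>M_\nu\ \text{ and }\ \gamma_{\min}<\gamma_{\max}.
\]
Then there are a coercive semialgebraic function $f\colon\R^5\to\R$ with locally $\nu$-H\"older gradient and a nonempty open set $U$ with the following property. For every $x^0\in U$ and suitable trial stepsizes, Algorithm~\ref{alg} with the max merit and memory $M$ generates a bounded sequence whose set of accumulation points is a circle.

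In case {\rm(I)} this holds for the constant trial stepsize $\gamma_{\min}$. It also holds for the plain and spectral rules if the first trial stepsize is $\gamma_{\min}$.
\end{theorem}

On the same function, the averaged merit gives a convergent sequence from every starting point, by coercivity and Proposition~\ref{prop:average}.

The iterates will stay at a small distance $t$ from the circle and move in cycles of $M+1$ steps. In each cycle the value of $f$ drops and then climbs back almost to the merit. The cycle turns the iterates around the circle by an angle of order $t^{2N}$, where $N$ is a large integer. In case (I) the turn comes from an area swept by the steps, and in case (II) from the variation of the stepsizes. The radial displacements of the first $M$ steps almost cancel, and backtracking makes the last step very short. As a result, $t$ decreases only by an amount of order $t^{2N+1}$ per cycle, and the total angle diverges like $\int dt/t$.

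\subsection*{The Objective Function}

Multiplying $f$ by a positive constant and dividing all stepsizes by it leaves the iterates unchanged. In case (I) we therefore assume $\gamma_{\min}=1$, and set $\varepsilon=0$ and $J=B^+$. In case (II) we assume $\gamma_{\min}<1<\gamma_{\max}$, set $J=B$, and fix $\varepsilon\in(0,1/4]$ with $[(1-\varepsilon)^2,(1+\varepsilon)^2]\subseteq[\gamma_{\min},\gamma_{\max}]$. In both cases $M-J\ge A+1\ge2$.

\paragraph{Exponents.}
There are rational numbers
\[
2=\mu_{-1}>\mu_0>\dots>\mu_J<\mu_{J+1}<\dots<\mu_M=2,
\]
with $\mu_0,\dots,\mu_{M-1}$ distinct, $\mu_J=1$ in case (I) and $\mu_J>1$ in case (II), such that
\begin{equation}\label{eq:exponents}
\mu_j>\nu\mu_{j-1}\quad\text{and}\quad\mu_{j-1}>q\mu_j\quad(0\le j\le M),\qquad q\mu_{J+1}<1 .
\end{equation}
Indeed, choose $\mu_{J+1}$ just below $1/q$ and, in case (II), $\mu_J$ just below $\mu_{J+1}$. The definitions of $A$, $B$ and $B^+$ give $\mu_J>2\nu^{J+1}$ and $\mu_{J+1}>2q^{M-J-1}$. Interpolate geometrically on both sides and perturb slightly.

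Let $N$ be a large common multiple of the denominators, and put $n_j=N\mu_j$. The comparisons between powers of $t$ made below follow from these strict inequalities once $N$ is large enough. We fix such an $N$. All $O$ and $o$ terms refer to $t\downarrow0$.

\paragraph{Coordinates.}
Identify $\R^5$ with $\C\times\C\times\R$, with the real inner product on $\C$. For a point $(w,z,u)$ with $w\ne0$, write
\[
w=(1+t)e^{\ii\theta},\qquad z=e^{\ii\theta}y .
\]
If $f=h(t,\theta,y,u)$ near this point, a gradient step with stepsize $\gamma$ leads to
\begin{equation}\label{eq:step}
w_+=e^{\ii\theta}\Big(1+t-\gamma\partial_th+\frac{\ii\gamma Q}{1+t}\Big),\qquad
z_+=e^{\ii\theta}(y-\gamma\nabla_yh),\qquad
u_+=u-\gamma\partial_uh,
\end{equation}
where $Q=\ip{\nabla_yh}{\ii y}-\partial_\theta h$.

\paragraph{Centers, stepsizes and levels.}
Put $b=t^{n_J}$. During one cycle, $y$ will visit the centers $c_0=b$,
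\[
c_j=b+(-1)^{J-j}t^{n_{j-1}}\quad(1\le j\le J),\qquad
c_j=\ii\big(b+(-1)^{j-J-1}t^{n_j}\big)\quad(J<j<M),
\]
and $c_M=\ii b$. The differences $\Delta_j=c_{j+1}-c_j$ satisfy $|\Delta_j|\sim t^{n_j}$ for $j\ne J$, and $\Delta_J\sim(\ii-1)b$. The angle between consecutive differences tends to $\pi$ or to $3\pi/4$.

Let $\lambda=1+\varepsilon\sin\theta$. The intended stepsizes are
\[
\Gamma_{J+1}=1+\varepsilon\cos\theta,\qquad\Gamma_j=\lambda\Gamma_{J+1}\quad(0\le j<M,\ j\ne J+1).
\]
They lie in $[\gamma_{\min},\gamma_{\max}]\cap[9/16,25/16]$. Let $V=t^{2N}+t^{2N+2}$ and $P=2Nt^{2N-1}$, so that $V'\sim P$. The intended values of $f$ are
\[
F_0=V,\qquad F_{J+1}=\tfrac12b^2-(M-1)\lambda t^{2N},\qquad F_j=V-t^{2n_{j-1}}\quad(1\le j\le M,\ j\ne J+1).
\]
For $0\le j<M$ define
\[
v_j=\Gamma_j\partial_tF_j+\ip{\Delta_j}{c_j'}=O(t^{2N-1}),\qquad
d_j=c_{j+1}(t-v_j)-c_j(t)=\Delta_j+O(t^{3N-2}).
\]
Step $j$ will change $t$ by about $-v_j$. These displacements almost cancel:
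\begin{equation}\label{eq:balance}
\sum_{j=0}^{M-1}v_j=(M-1)\Gamma_0(2N+2)t^{2N+1}+o(t^{2N+1})=\varrho\,t^2P,
\qquad \tfrac12\le\varrho\le2M .
\end{equation}
To see this, note that the terms $\Gamma_0P$ from the $M-1$ indices $j\ne J+1$ cancel against the second term of $F_{J+1}$. The terms $\Gamma_{J+1}bb'$ and $\ip{\Delta_J}{c_J'}=-bb'+o(t^{2N+1})$ cancel up to $o(t^{2N+1})$ in case (I), and both are $o(t^{2N+1})$ in case (II). Apart from the derivative of $t^{2N+2}$, all other terms are $o(t^{2N+1})$.

\paragraph{Local models and gluing.}
With $\eta_j=y-c_j(t)$ and a parameter $\kappa\in\{1,\beta\}$, set
\begin{align*}
h_0&=V+\Gamma_0^{-1}\big(\tfrac12|\eta_0|^2-\ip{d_0}{\eta_0}\big)+\kappa t^{-2}u^2,\\
h_j&=F_j+\Gamma_j^{-1}\big(\tfrac12|\eta_j|^2-\ip{d_j}{\eta_j}+\tfrac12u^2\big)\qquad(1\le j<M),\\
h_*&=F_M-Pu .
\end{align*}
Let $\chi$ be a semialgebraic $C^2$ function on $\C\times\R$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put $m_0=2N-2$, $m_*=2N+2$, and $m_j=\max\{n_{j-1},n_j\}+1$ for $1\le j<M$. Define $H_\kappa=0$ for $t\le0$ and, for $t>0$,
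\[
H_\kappa=\sum_{j=0}^{M-1}\chi\Big(\frac{(\eta_j,u)}{t^{m_j}}\Big)(h_j-V)+\chi\Big(\frac{(\eta_0,u)}{t^{m_*}}\Big)(h_*-h_0).
\]
Near the circle $\mathcal S=\{|w|=1,\ z=0,\ u=0\}$ we set
\begin{equation}\label{eq:f}
f(w,z,u)=V(|w|-1)+\sum_{l=0}^3H_{\kappa_l}(\ii^lw,z,u),\qquad(\kappa_0,\kappa_1,\kappa_2,\kappa_3)=(1,\beta,1,\beta).
\end{equation}
Away from $\mathcal S$, we blend \eqref{eq:f} with $\|x\|^2$ by a semialgebraic $C^2$ cutoff with compact support in $\{|t|<1/2\}$. Then $f$ is semialgebraic and coercive.

We call the $l$-th summand \emph{copy $l$}, with $l$ taken modulo $4$. In copy $l$ we use the coordinates of $(\ii^lw,z,u)$. Passing from copy $l$ to copy $l+1$ replaces $(\theta,y)$ by $(\theta+\pi/2,y/\ii)$, and thus turns $c_M$ into $c_0$.

For small $t$, the supports of the $4M$ cutoffs with indices $0\le j<M$ are pairwise disjoint. Indeed, near each corner $y=\ii^lb$, one of them is centered at the corner and has radius $2t^{2N-2}$. The others are centered at the distinct distances $t^{n_j}$ from it, where $0\le j<M$ and $j\ne J$, and have radii $2t^{n_j+1}$. Consequently, $f=h_j$ where $\|(\eta_j,u)\|<t^{m_j}$, with one exception: for $j=0$ the smaller region $\|(\eta_0,u)\|\le2t^{m_*}$ must be removed. There, $f=h_*$ where $\|(\eta_0,u)\|<t^{m_*}$.

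\begin{lemma}\label{lem:holder}
The function $f$ is continuously differentiable, and $\nabla f$ is locally $\nu$-H\"older.
\end{lemma}

\begin{proof}
Each summand of $H_\kappa$ has the form $t^k\chi(Z)G(t,\theta,Z)$. Here $Z=(y-c(t),u)/t^m$ for a center $c$, and $G$ is a polynomial in $(t,Z)$ with smooth periodic coefficients. We claim that we can take $k\ge(1+\nu)m$. The terms of the local models contribute the following powers of $t$:
\begin{itemize}
\item $2n_{j-1}$ from $F_j-V$ if $j\notin\{0,J+1\}$, and $2N$ from $F_{J+1}-V$;
\item $n_j+m$ from $\ip{d_j}{\eta_j}$;
\item at least $2m-3$ from the quadratic terms and from $Pu$.
\end{itemize}
Each of these is at least $(1+\nu)m=2qm$ for the relevant $m$, by \eqref{eq:exponents}.

For $0<t\le1$, the first and second derivatives of the summand are therefore $O(t^{\nu m})$ and $O(t^{(\nu-1)m})$. In particular, its extension by zero to $t\le0$ is $C^1$. Consider two points at distance $D$ in these coordinates, and let $t>0$ be the larger of their $t$-coordinates. If $D\ge t^m/2$, the first bound shows that the gradients differ by $O(D^\nu)$. Otherwise the $t$-coordinate is at least $t/2$ between the two points, and the second bound gives $O(t^{(\nu-1)m}D)=O(D^\nu)$.
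\end{proof}

\subsection*{The Iterates}

An \emph{entry point} of a copy, with parameter $\tau>0$, is a point with coordinates $(\tau,\theta,y,0)$ such that $|y-c_0(\tau)|\le\tau^{3N+1}$. A \emph{peak} of that copy, with parameter $\tau$, is the result of a gradient step from such an entry point, with a stepsize $\gamma=s\tau^2$ such that
\begin{equation}\label{eq:peakdef}
\gamma\in\bigcup_{i\in\mathbb Z}[\beta^i,(1+\tau)\beta^i],\qquad s\ge\frac\beta4,\qquad
\sqrt\kappa\,s\le S:=\frac{\beta^{-1/2}+2M}{1-\beta^{1/4}} .
\end{equation}

\begin{lemma}[One cycle]\label{lem:cycle}
Let $x^k$ be a peak of copy $l$ with sufficiently small parameter $\tau$. For $0\le j<M$, let the trial stepsize at $x^{k+j}$ be the value of $\Gamma_j$ at that point. Then:
\begin{enumerate}
\item[(i)] These $M$ stepsizes are accepted, and $x^{k+M}$ is an entry point of copy $l+1$. Its parameter $\hat\tau$ satisfies $\tau-\hat\tau\asymp\tau^{2N+1}$.
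\item[(ii)] If the next trial stepsize lies in $[1,1+\hat\tau]$, then $x^{k+M+1}$ is a peak of copy $l+1$ with parameter $\hat\tau$.
\item[(iii)] Over these $M+1$ steps, the argument of $w$ changes by
\[
-b(\tau)^2+(M-1)\,\varepsilon\cos\theta\,(1+\varepsilon\cos\theta)\,\tau^{2N}+o(\tau^{2N}),
\]
where $\theta$ is the angular coordinate of $x^k$ in copy $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: trial points from an entry point.}
Near an entry point $f=h_*$, which depends only on $t$ and $u$. Since $F_M'\sim P$, we have $\|\nabla f\|^2\sim2P^2$ there. By \eqref{eq:step}, the trial point with stepsize $\gamma=s\tau^2$ has coordinates
\begin{equation}\label{eq:trial}
\big(\tau-\gamma F_M'(\tau),\ \theta,\ y,\ \gamma P(\tau)\big).
\end{equation}
Let $\beta/4\le s\le2\tau^{-2}$. Then this point has $\eta_0=O(\tau^{3N-2})$ and $\tau^{2N+1}\lesssim u\lesssim\tau^{2N-1}$, so $f=h_0$ near it.

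For $0\le j<M$, differentiation gives
\begin{equation}\label{eq:dt}
\Gamma_j\partial_th_j=v_j+\ip{d_j-\Delta_j-\eta_j}{c_j'}-\ip{\partial_td_j}{\eta_j},
\end{equation}
with the extra term $-2\Gamma_0\kappa t^{-3}u^2$ if $j=0$. So $\partial_th_0=(\omega+o(1))P$ when $u=0$ and $\eta_0=O(\tau^{3N-2})$. Here $\omega=1/2$ in case (I) with $J=0$, and $\omega=1$ otherwise. Also, $h_0(\tau,\theta,y,0)=V(\tau)+O(\tau^{4N+1})$. Put $W=\tau^2P(\tau)^2\asymp\tau^{4N}$. By the mean value theorem, the value of $f$ at \eqref{eq:trial} is
\begin{equation}\label{eq:value}
V(\tau)+W\big(\kappa s^2-\omega s+o(1+s^2)\big),
\end{equation}
uniformly in $s$.

\smallskip
\emph{Step 2: the first $M$ steps.}
Suppose for now that the stepsizes $\Gamma_j$ are accepted. We show by induction that $x^{k+j}$ has $\eta_j=O(t^{3N})$ and $u=O(t^{2N-1})$, and that $f=h_j$ near it. For $j=0$ this follows from \eqref{eq:peakdef} and \eqref{eq:trial}, which even give $u\asymp t^{2N+1}$.

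At such a point, \eqref{eq:dt} gives $\Gamma_j\partial_th_j=v_j+O(t^{4N-3})$. Moreover,
\[
y-\Gamma_j\nabla_yh_j=c_{j+1}(t-v_j)=:T,\qquad
\Gamma_jQ=-\ip{T}{\ii y}-\Gamma_j\partial_\theta F_j+O(t^{4N-2}).
\]
For $j\ne J$, the numbers $T$ and $c_j$ are both real or both imaginary, so $\ip{T}{\ii y}=\ip{T}{\ii\eta_j}=O(t^{4N})$. Therefore, up to an error $O(t^{4N-2})$,
\begin{equation}\label{eq:torque}
\Gamma_jQ=
\begin{cases}
-(1+o(1))\,b^2,&j=J,\\
(M-1)\,\varepsilon\cos\theta\,(1+\varepsilon\cos\theta)\,t^{2N},&j=J+1,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
In particular $Q=O(t^{2N})$, and \eqref{eq:step} yields
\begin{equation}\label{eq:update}
t_+=t-v_j+O(t^{4N-3}),\qquad
\theta_+-\theta=(1+o(1))\Gamma_jQ,\qquad
y_+=e^{-\ii(\theta_+-\theta)}T .
\end{equation}
It follows that
\[
y_+-c_{j+1}(t_+)=O\big(b|Q|+t^{5N-4}\big)=O(t^{3N}).
\]
Also, $u_+=O(t^{2N-1})$ if $j=0$, and $u_+=0$ if $j\ge1$. This completes the induction.

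The last of these steps has $j=M-1>J$, so $u_+=0$. For this step, $b|Q|=O(t^{5N-2})$ in case (I), and $b|Q|=O(t^{n_J+2N})$ in case (II). Both bounds are $o(t^{3N+1})$, so $x^{k+M}$ is an entry point of copy $l+1$.

During the cycle, $t$ varies by $O(\tau^{2N-1})$ and $\theta$ by $O(\tau^{2N})$. Hence each $v_j$ varies by $O(\tau^{4N-3})$. Combining \eqref{eq:balance}, \eqref{eq:trial} and \eqref{eq:update}, we obtain
\begin{equation}\label{eq:newtau}
\hat\tau=\tau-(s+\varrho+o(1))\,\tau^2P(\tau).
\end{equation}
The step from an entry point does not change the angle, so \eqref{eq:torque} and \eqref{eq:update} also give (iii).

\smallskip
\emph{Step 3: acceptance.}
For $0\le j<M$, the estimates above give
\[
f(x^k)-f(x^{k+j+1})=V-F_{j+1}+O(\tau^{4N-2}).
\]
At $x^{k+j}$ we have $\nabla_yh_j=-\Delta_j/\Gamma_j+O(\tau^{3N-2})$, and the other components of the gradient are $O(\tau^{2N-1})$. Since $\tau^{2N-1}=o(|\Delta_j|)$, the decrease required by \eqref{eq:accept} is
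\[
(\sigma/\Gamma_j+o(1))|\Delta_j|^2,\qquad\text{with }\sigma/\Gamma_j<8/9,
\]
and the error $O(\tau^{4N-2})$ is $o(|\Delta_j|^2)$. For $j\ne J$ we have $V-F_{j+1}\sim|\Delta_j|^2$, which suffices. For $j=J$ in case (I), we have $V-F_{J+1}\sim(M-\frac12)b^2$, while only $(2\sigma+o(1))b^2$ is required. For $j=J$ in case (II), we have $V-F_{J+1}\gtrsim\tau^{2N}$ and $b^2=o(\tau^{2N})$.

Since $\Phi_{k+j}\ge f(x^k)$, all $M$ stepsizes are accepted, and (i) is proved. These inequalities also show that $\Phi_{k+M}=f(x^k)$.

\smallskip
\emph{Step 4: backtracking.}
By \eqref{eq:value} and \eqref{eq:newtau},
\[
\Phi_{k+M}=V(\hat\tau)+W\big(\kappa s^2+(1-\omega)s+\varrho+o(1)\big).
\]
Let $\hat\kappa=\kappa_{l+1}$ and apply Step~1 in copy $l+1$. A stepsize $\hat s\hat\tau^2\le2$ with $\hat s\ge\beta/4$ is accepted exactly when
\begin{equation}\label{eq:back}
\hat\kappa\hat s^2+(2\sigma-\omega)\hat s+o(1+\hat s^2)\le\kappa s^2+(1-\omega)s+\varrho .
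\end{equation}
For $\hat s\le1/4$, the left side is at most $3/16+o(1)$ and the right side is at least $1/2$. The backtracking starts from $\hat s\ge\hat\tau^{-2}$, so it stops at some $\hat s\ge\beta/4$. The accepted stepsize also satisfies the first condition in \eqref{eq:peakdef}.

It remains to bound $\hat X=\sqrt{\hat\kappa}\,\hat s$, given that $X=\sqrt\kappa\,s\le S$. By \eqref{eq:back}, $\hat X=O(1)$, and hence
\[
\hat X^2-\beta^{-1/2}\hat X\le X^2+\beta^{-1/2}X+2M+1 .
\]
Completing the squares gives $\hat X\le X+\beta^{-1/2}+2M$.

Now we use that $\kappa$ alternates between $1$ and $\beta$. Both stepsizes are integer powers of $\beta$ up to a factor $1+o(1)$, and $\hat\tau\sim\tau$. So $\hat X/X=(1+o(1))\beta^{i+1/2}$ for some integer $i$. Therefore either $\hat X<X\le S$, or $X\le\beta^{1/4}\hat X$. In the second case $(1-\beta^{1/4})\hat X\le\beta^{-1/2}+2M$, so again $\hat X\le S$. This proves (ii).
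\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
The function $f$ has the required regularity by Lemma~\ref{lem:holder}. For small $\tau$ and $\gamma>0$, the mapping $(\tau,\gamma)\mapsto(\tau-\gamma F_M'(\tau),\gamma P(\tau))$ has a positive Jacobian. Hence the peaks of copy $0$ with small parameter form a set with nonempty interior $U$.

Start from $x^0\in U$ and use the trial stepsizes $\Gamma_0,\dots,\Gamma_{M-1},1$ in each cycle. By Lemma~\ref{lem:cycle}, the iterates $x^{i(M+1)}$ are peaks with positive parameters $\tau_i$ such that $\tau_i-\tau_{i+1}\asymp\tau_i^{2N+1}$. Thus $\tau_i\downarrow0$, the iterates approach $\mathcal S$, and
\[
\sum_i\tau_i^{2N}=\infty,\qquad\text{because}\qquad\tau_i^{2N}\asymp\log(\tau_i/\tau_{i+1}).
\]

In case (I), cycle $i$ changes the argument of $w$ by $-(1+o(1))\tau_i^{2N}$. In case (II), the angle $\theta$ in Lemma~\ref{lem:cycle}(iii) advances by $\pi/2+o(1)$ from one cycle to the next. Over four consecutive cycles, the values of $\cos\theta$ sum to $o(1)$ and their squares to $2+o(1)$. These four cycles therefore change the argument by $(2(M-1)\varepsilon^2+o(1))\tau_i^{2N}$. In both cases the argument is unbounded and its increments tend to zero. So the set of accumulation points is $\mathcal S$.

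In case (I) all trial stepsizes equal $1=\gamma_{\min}$, and the plain rule produces the same ones. For the spectral rule, we check that \eqref{eq:BB} produces trial stepsizes allowed by Lemma~\ref{lem:cycle}. Let $x^k$ be a peak.
\begin{itemize}
\item For $0\le j<M$, the gradient at $x^{k+j}$ is $(0,-e^{\ii\theta}\Delta_j,0)+o(|\Delta_j|)$. Consecutive $\Delta_j$ form obtuse angles in the limit, so $\pi_{k+j}<0$ for $1\le j<M$. The spectral value lies in $(0,1)$ and is projected to $1$.
\item At the entry point, $\pi_{k+M}=O(P/|\Delta_{M-1}|)=o(\hat\tau)$. The projected value lies in $[1,1+\hat\tau]$.
\item The gradient at the entry point has only a $t$-component $(1+o(1))P$ and a $u$-component $-P$. The next peak has the same angle, and its gradient has $t$-component $(\omega+o(1))P$ and a positive $u$-component. Hence $\pi_{k+M+1}\le1/2+o(1)$. The spectral value is positive and $O(\hat\tau^2)$, so it is projected to $1$.\qedhere
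\end{itemize}
\end{proof}

In case (I), cycle $i$ contains a step of length of order $\tau_i^N$, so $\sum_k\|x^k-x^{k-1}\|^2=\infty$. Thus the square summability that \cite[Lemma~4.3]{DM} obtains from averaging also fails for the max merit, even for coercive semialgebraic functions.

\section{Conclusions}\label{sec:conclusions}

Without local Lipschitz continuity of the gradient, the two flavors of nonmonotonicity behave differently. On continuously differentiable semialgebraic functions, averaging preserves convergence of bounded iterates for every weight. For $\nu$-H\"older gradients and freely chosen trial stepsizes, the max merit guarantees it exactly up to memory $M_\nu$. This gives a precise sense to the weakness suspected in \cite{DM}.

Three questions remain open. For constant and spectral trial stepsizes, our results leave one value of the memory undecided when $M_\nu^+=M_\nu+1$. We do not know the smallest dimension in which convergence can fail. Finally, the counterexample applies to the composite class of \cite{DM}, but Theorem~\ref{thm:convergence} covers only $g\equiv0$, and a nonsmooth semialgebraic term might lower the critical memory.

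\section*{Additional Material}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
It suffices to treat a scalar function $\phi=\phi_a$. Part (ii) follows from the uniform bound on the number of monotone pieces.

For (i), fix polynomials that describe the graph of the family. The graph of $\phi$ has empty interior. So each of its points is a zero of one of those polynomials that do not vanish identically for the given $a$. Their product $G$ is a nonzero polynomial in two variables with $G(\rho,\phi(\rho))=0$. Its degree is at most some $D$ independent of $a$, so it has at most $K=(D+1)^2$ nonzero terms.

Up to finitely many points, the set where $\rho|\phi'|>(D+1)|\phi|$ consists of a uniformly bounded number of intervals on which $\phi$ is $C^1$ and nonzero. Consider one such interval. Along the graph, the quotient of two different terms of $G$ is a constant multiple of $\rho^i\phi^j$, with $(i,j)\ne(0,0)$ and $|i|\le D$. Its logarithmic derivative with respect to $\log\rho$ is $i+j\rho\phi'/\phi$, which is continuous and at least $1$ in modulus. So the quotient has modulus in $[1,K]$ only on a set of logarithmic measure at most $\log K$. The terms sum to zero, so at each $\rho$ the quotient of the two largest has modulus in $[1,K]$. Hence the interval has logarithmic measure at most $K^2\log K$.
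\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
For the averaged merit, $\Phi_{k-1}-\Phi_k=pe_k$. Let $k$ be large. If $f(x^{k-1})\ge\Phi_{k-1}/2$, then \eqref{eq:loj} and \eqref{eq:gap} give
\[
s_k\lesssim(\Phi_{k-1}-\Phi_k)\Phi_{k-1}^{-\vartheta}\lesssim\Phi_{k-1}^{1-\vartheta}-\Phi_k^{1-\vartheta},
\]
and these steps have a finite sum. For every other large $k$, the update rule gives $\Phi_{k-1}\le(1-p/2)\Phi_{k-2}$. At the $i$-th such index, therefore, $s_k^2\lesssim e_k\lesssim\Phi_{k-1}\le(1-p/2)^i\Phi_0$. These steps have a finite sum as well.
\end{proof}

\end{document}
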